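# REFERENCE-BASED COMPRESSED SENSING WITH FOURIER AND BOUNDED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the reconstruction of a fixed signal from noiseless linear measurements and a reference signal by weighted ℓ₁-ℓ₁ minimization. Mota, Weizman, Deligiannis, Eldar, and Rodrigues bounded the required number of Gaussian measurements. We extend their bound to random Fourier samples and to all matrices with i.i.d. isotropic rows whose entries are bounded by $K$. For any fixed weights for which the signal is not an unconstrained minimizer, $(1+\varepsilon)K^2\delta+C(k+\Gamma)$ measurements suffice with probability $1-\varepsilon$. Here $\delta$ is the Gaussian threshold, $k=O(\delta)$, and $\Gamma$ is an explicit charge for the coordinates where the subdifferential is narrow. Fourier and Hadamard sampling have $K=1$, and $C$ depends only on $\varepsilon$, $K$, and the number of Fourier axes. For every such instance, we also show that the order $\delta+\Gamma$ is needed by either the Gaussian ensemble or a bounded one. This lower bound holds up to a constant factor if the weights take boundedly many values, and up to a factor $O(\log\log n)$ in general.

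***Index Terms*—** Compressed sensing, prior information, weighted ℓ₁-ℓ₁ minimization, Fourier sampling, sample complexity.

## 1. INTRODUCTION

Let $x^\star\in\mathbb R^n$ be a signal, $y=Ax^\star\in\mathbb R^m$ its measurements, and $\overline x$ a known reference. Given weights $d,w\in\mathbb R^n_+$, *weighted ℓ₁-ℓ₁ minimization* is the problem

$$\underset{x}{\text{minimize}}\quad f(x):=\|d\circ x\|_1+\|w\circ(x-\overline x)\|_1\qquad\text{subject to}\quad Ax=y. \tag{1}$$

Theorem 1 of Mota et al. [1] states that, for Gaussian $A$ and under some nondegeneracy assumptions, (1) recovers $x^\star$ with high probability when

$$m\ge 2\frac{\zeta}{\eta^2}\log\frac np+\frac75\,p+\theta+1. \tag{2}$$

Here $p$ counts the nonzero entries of $x^\star$ that differ from the reference, and $\zeta,\eta,\theta$ depend on the weights. An important application of (1) is MRI [3], where the measurements are Fourier coefficients and Gaussian arguments do not apply. *Our goal is to find what replaces (2) for such measurements.*

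### 1.1. Overview and contributions

We proceed in two steps:

1. We bound the number of Fourier or bounded measurements that (1) requires (Theorem 1). The leading term is the Gaussian threshold of the given instance, multiplied by $(1+\varepsilon)K^2$. The only term that can have larger order is a new quantity, $\Gamma$.
2. For every instance, we construct a bounded ensemble that needs a number of measurements close to $\Gamma$ in order (Theorem 3 and Corollary 4).

The quantity $\Gamma$ determines which entries cost a logarithmic factor. For example, in unweighted ℓ₁-ℓ₁ minimization, a nonzero entry that the reference predicts costs $O(1)$ measurements. The weights must not depend on $A$, and we do not optimize the constant that multiplies $k+\Gamma$.

### 1.2. Related work

Bound (2) generalizes the unweighted bound in [2], and both rest on Gaussian widths [4]. For Gaussian matrices, the exact threshold is the statistical dimension of the descent cone [5].

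For Fourier samples, Candès, Romberg, and Tao [7] proved that basis pursuit recovers a fixed $s$-sparse signal from $O(s\log n)$ measurements. Their Dirac comb example shows that a logarithmic factor can be necessary. Candès and Plan [8] extended the upper bound to bounded isotropic rows, and Adcock [9] to weighted ℓ₁ norms. These are the closest results to ours. They charge every support entry a factor $\log n$ and do not retain the Gaussian leading constant. Recent work removes the logarithm [10] or attains the Gaussian threshold [11] for basis pursuit with $m$ proportional to $n$, but assumes a random support. Our signal is deterministic.

Our proof uses Gross's golfing scheme [12], including the repetition of failed rounds, with a truncation step similar to that of Lyubarskii and Vershynin [13]. It also uses self-normalized exponential moments, as in [14]. Lemma 5 adapts the scale-localization idea of [5, 6]. The lower bound builds on the coupon-collector argument of [7] and on unbalanced Haar bases [16].

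## 2. WEIGHTED ℓ₁-ℓ₁ MINIMIZATION WITH STRUCTURED MEASUREMENTS

### 2.1. Step 1: Bound on the number of measurements

We consider two measurement models.

- **$K$-bounded.** The rows of $A$ are i.i.d. copies of a vector $a$ with $\mathbb E\,aa^\top=I_n$ and $\|a\|_\infty\le K$. The entries of a row may be dependent. Random rows of a Hadamard matrix have $K=1$.
- **Fourier.** Coordinates are indexed by $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_D}$, and $m/2$ frequencies $\omega$ are drawn independently and uniformly. Each gives the two real rows $(\sqrt2\cos\varphi_j)_j$ and $(\sqrt2\sin\varphi_j)_j$, where $\varphi_j=2\pi\sum_l\omega_lj_l/n_l$. In this model we set $K:=1$.

Let $I$ and $J$ be the supports of $x^\star$ and $x^\star-\overline x$, so that $p=|I\cap J|$. The subdifferential $B:=\partial f(x^\star)$ is the product of the intervals $B_j=[\beta_j-\rho_j,\beta_j+\rho_j]$, where, with $\operatorname{sg}(0)=0$,

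$$\beta_j=d_j\operatorname{sg}(x_j^\star)+w_j\operatorname{sg}(x_j^\star-\overline x_j),\qquad \rho_j=d_j1_{\{j\notin I\}}+w_j1_{\{j\notin J\}}.$$

The point $b\in B$ of smallest norm and the *margins* $\eta_j$ are given by

$$b_j=\operatorname{sg}(\beta_j)(|\beta_j|-\rho_j)_+,\qquad \eta_j=(\rho_j-|\beta_j|)_+.$$

Then $\zeta=\|b\|_2^2$ is the parameter in (2). As in [1], we assume throughout that $\zeta>0$, which means that $x^\star$ is not an unconstrained minimizer of $f$.

Sort the half-widths as $\rho_{(1)}\le\dots\le\rho_{(n)}$, and let $g\sim\mathcal N(0,I_n)$. With $\log_+=\max\{\log,0\}$ and $\zeta/0=\infty$, define

$$\delta:=\mathbb E\operatorname{dist}^2(g,\operatorname{cone}B),\qquad k:=\inf_{\eta>0}\Big(\frac\zeta{\eta^2}+\big|\{j:\eta_j<\eta\}\big|\Big), \tag{3a}$$

$$\gamma_t:=\log_+\min\Big\{t,\ \frac{\zeta}{t\rho_{(t)}^2}\Big\},\qquad \Gamma:=\sum_{t=1}^n\gamma_t. \tag{3b}$$

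The number $\delta$ is the Gaussian threshold. Precisely, for Gaussian $A$, recovery has probability at least $1-\varepsilon$ if $m\ge\delta+C_\varepsilon(\sqrt\delta+1)$, and at most $\varepsilon$ if $m\le\delta-C_\varepsilon(\sqrt\delta+1)$ [5, Theorem 7.1]. We have $k\ge1$, and Lemma 5 shows that $k=O(\delta)$.

**Theorem 1.** *Fix $x^\star,\overline x\in\mathbb R^n$ and $d,w\in\mathbb R_+^n$ with $\zeta>0$, and let $0<\varepsilon<1$. Let $A$ follow the $K$-bounded or the Fourier model. There is a constant $C$, depending only on $\varepsilon$, $K$, and $D$, such that if*

$$m\ge(1+\varepsilon)K^2\delta+C(k+\Gamma), \tag{4}$$

*then, with probability at least $1-\varepsilon$, $x^\star$ is the unique solution of (1).*

The proof is in Section 3.2. The next result puts (4) in the form of (2).

**Corollary 2.** *Assume also that the weights are positive and $I\cup J\ne\{1,\dots,n\}$. Let $s$ be the number of zero margins and $\eta_*$ the smallest positive margin. Set $\kappa=\zeta/\eta_*^2$ and $R=\max\{1,\eta_*/\min_{j\notin I\cap J}\rho_j\}$. Then the conclusion of Theorem 1 holds if*

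$$m\ge2(1+\varepsilon)K^2\kappa\log_+\frac n{\kappa+s}+C\big(\kappa+s+p\log p+(s-p)\log R\big). \tag{5}$$

*Proof.* Clearly $k\le\kappa+s$. Since $\mathbb E(|g_1|-u)_+^2\le e^{-u^2/2}$ for $u\ge0$, every $\tau\ge0$ satisfies

$$\delta\le\mathbb E\operatorname{dist}^2(g,\tau B)\le s+\tau^2\zeta+ne^{-\tau^2\eta_*^2/2}.$$

Taking $\tau^2\eta_*^2=2\log_+(n/(\kappa+s))$ gives $\delta\le2\kappa\log_+(n/(\kappa+s))+2(\kappa+s)$.

Exactly $p$ half-widths vanish, and at most $s$ are smaller than $\eta_*$. Hence $\gamma_t\le\log p$ for $t\le p$, and $\gamma_t\le\log_+(\kappa/t)+2\cdot1_{\{t\le s\}}\log R$ for $t>p$. Summing gives $\Gamma\le p\log p+2(s-p)\log R+\kappa$. ∎

**Comparison with earlier bounds.** The parameter $\eta$ of [1] satisfies $\eta\le\eta_*$, and $p\le s$. For $K=1$, the first term of (5) is therefore at most $1+\varepsilon$ times the first term of (2).

The count $s$ equals $p+\theta$ plus the number of indices that lie in exactly one of $I,J$ and have $d_j=w_j$. These ties do not appear in (2). They must be counted even for Gaussian matrices, because each zero margin confines a coordinate of $\operatorname{cone}B$ to a half-line, so that $\delta\ge s/2$.

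**Table 1.** Sufficient numbers of measurements for a fixed signal.

| Problem | Matrix | Bound | Ref. |
|---|---|---|---|
| weighted ℓ₁-ℓ₁ | Gaussian | $\delta+O(\sqrt\delta)$ | [5] |
| ℓ₁ | bounded, Fourier | $O(K^2\lvert I\rvert\log n)$ | [8] |
| weighted ℓ₁-ℓ₁ | bounded, Fourier | $(1+\varepsilon)K^2\delta+C(k+\Gamma)$ | here |

For $d=w=1_n$, we have $s=|I\cup J|$, $R\le2$, and $\kappa=\overline h\le p$, where $\overline h$ counts the indices with $x_j^\star(x_j^\star-\overline x_j)>0$. If $\overline h>0$, then

$$2(1+\varepsilon)K^2\,\overline h\log\frac n{|I\cup J|}+C\big(|I\cup J|+p\log p\big)$$

measurements suffice. When $p\log n\le|I\cup J|$, this is $O(|I\cup J|)$ for every support. Thus a good reference removes the logarithm that basis pursuit pays on a Dirac comb.

**Intuition.** A batch of $N$ rows reproduces a target subgradient with an error of about $\sqrt{\zeta/N}$ per coordinate. Wide intervals $B_j$ absorb this error. Narrow ones must be corrected by further batches until the error drops below their width. After logarithmically many batches, the remaining coordinates can be fixed exactly by solving a linear system. These two ways of stopping correspond to the two terms in the minimum in (3b).

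### 2.2. Step 2: Lower bound

**Theorem 3.** *For every instance with $\zeta>0$ and every $t\le n$, there is a $7$-bounded ensemble with the following property. If $m\le t\gamma_t/16$, then, with probability at least $1-80e^{-\gamma_t/2}$, $x^\star$ is not a solution of (1).*

The proof is in Section 3.3.

**Corollary 4.** *Let $m^\star$ be the smallest $m$ for which (1) recovers $x^\star$ with probability at least $3/4$ under the Gaussian ensemble and under every $7$-bounded ensemble. Let $V$ be the number of distinct half-widths, and set $L=\min\{V,\log\log(n+16)\}$. Then, for absolute constants $c,C>0$,*

$$\frac cL(\delta+\Gamma)\le m^\star\le C(\delta+\Gamma).$$

If the weights take boundedly many values, as do the two-valued weights of [1, Algorithm 1], then $V$ is bounded and $m^\star=\Theta(\delta+\Gamma)$.

*Proof.* The upper bound follows from Theorem 1, Lemma 5, and the Gaussian threshold. That threshold and $m^\star\ge1$ also give $m^\star\ge c\delta$.

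Let $\Gamma_0=\max_tt\gamma_t$, attained at $t$. If $80e^{-\gamma_t/2}\le1/2$, Theorem 3 gives $m^\star>\Gamma_0/16$. Otherwise $\gamma_t$ is bounded, and Lemma 5 gives $\Gamma_0\le C\delta$. Thus $m^\star\ge c(\delta+\Gamma_0)$, and it remains to show that $\Gamma\le CL(\delta+\Gamma_0)$.

By Lemma 5, the terms $\gamma_t<1$ sum to at most $C\delta$. For each integer $l\ge0$, the terms in $[2^l,2^{l+1})$ sum to at most $2\Gamma_0$. Since $\gamma_t\le\log n$, there are $O(\log\log(n+16))$ such ranges.

Alternatively, group the indices by the value of $\rho_{(t)}$, and let $t'$ be the last index of a group with $\gamma_{t'}>0$. For $t\le t'$ in that group, $\gamma_t\le\gamma_{t'}+\log(t'/t)$. So each of the $V$ groups contributes at most $\Gamma_0+t'\le\Gamma_0+C\delta$. ∎

## 3. PROOFS

We write $\|\cdot\|$ for the Euclidean norm. Unless stated otherwise, $C$ denotes constants that depend only on $\varepsilon,K,D$.

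We view $A$ as a stack of i.i.d. blocks $\Phi_t\in\mathbb R^{q\times n}$, with $q=1$ in the bounded model and $q=2$ in the Fourier model. In both models,

$$\mathbb E\,\Phi^\top\Phi=qI_n,\qquad \|\Phi e_j\|^2\le qK^2.$$

### 3.1. Auxiliary results

Let $\overline\delta=(\sqrt\delta+8)^2$. Since $\operatorname{cone}B$ lies in a half-space, $\delta\ge1/2$, and so $\overline\delta=O(\delta)$.

**Lemma 5.** *We have $k\le15\overline\delta$, and $\gamma_t=0$ for $t>14\overline\delta$. Moreover, for $0<\alpha\le1$,*

$$\sum_j\exp\Big(-\frac{(1+\alpha)\overline\delta\,\eta_j^2}{2\zeta}\Big)\le C_\alpha\overline\delta. \tag{6}$$

*Proof.* A 1-Lipschitz function of $g$ has variance at most 1. By Chebyshev's inequality, with probability at least $7/8$ we have both $\langle g,b\rangle\le4\sqrt\zeta$ and $\|g-\lambda v\|\le\sqrt\delta+4$ for some $\lambda\ge0$ and $v\in B$. Since $\langle v,b\rangle\ge\zeta$, these imply $\lambda\le\tau:=(\overline\delta/\zeta)^{1/2}$.

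Choose signs $\sigma_j$ with $\sigma_jB_j\subset(-\infty,\eta_j]$, and let $Y$ be the norm of the vector $((\sigma_jg_j-\tau\eta_j)_+)_j$. On the event above, $Y\le\|g-\lambda v\|\le\sqrt\delta+4$. Since $Y$ is 1-Lipschitz, $|Y-\mathbb EY|\le2$ with probability at least $3/4$. Hence $\mathbb EY\le\sqrt\delta+6$, and

$$\sum_j\mathbb E(g_1-\tau\eta_j)_+^2=\mathbb EY^2\le\overline\delta.$$

Now (6) follows from

$$\mathbb E(g_1-u)_+^2\ge\mathbb P(u+1\le g_1\le u+2)\ge c_\alpha e^{-(1+\alpha)u^2/2}\qquad(u\ge0).$$

Since $\mathbb E(g_1-1)_+^2>1/14$, at most $14\overline\delta$ margins are $1/\tau$ or less. Taking $\eta=1/\tau$ in (3a) gives $k\le15\overline\delta$. Finally, if $\gamma_t>0$ and $t>\overline\delta$, then $\rho_{(t)}<1/\tau$. As $\eta_j\le\rho_j$, this forces $t\le14\overline\delta$. ∎

The next lemma is the source of the term $\Gamma$.

**Lemma 6.** *Let $A$ be $K$-bounded. Fix $r\in\mathbb R^n$, $u\in\mathbb R_+^n$, and $M\ge2$ such that $\|r\|^2\le M$ and $\sum_je^{-u_j^2}\le M$. Set*

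$$G=\sum_j\log_+\min\{M,u_j^{-2}\}.$$

*If $m\ge C_K(M+G)/\varepsilon$, then the following hold with probability at least $1-\varepsilon$. The row space of $A$ contains a vector $v$ with $|v_j-r_j|\le u_j$ for all $j$, and the columns of $A$ with $u_j=0$ are linearly independent.*

*Proof.* We draw rows one batch at a time and bound the expected number used.

*One batch.* Fix $z$ with $\|z\|\le\nu$. Draw $N$ rows $a_t$, and set

$$X_t=\langle a_t,z\rangle,\qquad e=z-\frac1N\sum_tX_ta_t.$$

The event $E=\{\sum_tX_t^2\le4N\nu^2\}$ has probability at least $3/4$.

Fix $j$. The variables $Z_t=X_ta_{tj}-z_j$ are centered and satisfy $\mathbb EZ_t^2\le K^2\nu^2$. On $E$, we have $\sum_tZ_t^2\le10K^2N\nu^2$. The inequality $\exp(x-x^2)\le1+x+x^2$, valid for all real $x$, gives

$$\mathbb E\exp\Big(\lambda\sum_tZ_t-\lambda^2\sum_tZ_t^2\Big)\le\exp(\lambda^2NK^2\nu^2).$$

Thus $\mathbb E[1_E\exp(\lambda\sum_tZ_t)]\le\exp(11\lambda^2NK^2\nu^2)$ for all real $\lambda$. With $C_0=44K^2$, Chernoff's method yields $\mathbb P(E,\ |e_j|>x)\le2\exp(-Nx^2/(C_0\nu^2))$. Integrating, for $x\ge0$,

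$$\mathbb E\big[1_E(|e_j|-x)_+^2\big]\le\frac{2C_0\nu^2}N\exp\Big(-\frac{Nx^2}{C_0\nu^2}\Big). \tag{7}$$

*Rounds.* Let $W(x)=\sum_j\exp(-xu_j^2)$ and $\ell=\lceil\log_2(3KM)\rceil$. Start with $z=r$. Round $i=0,\dots,\ell-1$ begins with $\|z\|\le\nu_i:=4^{-i}\sqrt M$ and draws

$$N_i=\big\lceil128C_0\big(2^{-i}M+W(2^i)\big)\big\rceil$$

rows. It computes $e$ and the soft-thresholded vector $z'_j=\operatorname{sg}(e_j)(|e_j|-2^{-i-1}u_j)_+$. By (7),

$$\mathbb E\big[1_E\|z'\|^2\big]\le\frac{2C_0\nu_i^2}{N_i}W(2^i)\le\frac{\nu_i^2}{64}.$$

So $\|z'\|\le\nu_{i+1}$ with probability at least $1/2$. We repeat the round with fresh rows until this happens, and then replace $z$ by $z'$. After all rounds,

$$r=v'+r'+z,\qquad |r'_j|\le(1-2^{-\ell})u_j,\qquad \|z\|\le4^{-\ell}\sqrt M,$$

where $v'$ is in the span of the rows drawn.

*Exact correction.* Let $T=\{j:u_j^2\le1/M\}$. If $T=\emptyset$, set $v''=0$. Otherwise, draw $N_*=\lceil8K^2|T|\log(2|T|)\rceil$ rows, and let $F$ be their matrix divided by $\sqrt{N_*}$. The matrix Chernoff inequality [15] gives

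$$\mathbb P\big(\lambda_{\min}(F_T^\top F_T)\le1/2\big)\le|T|\exp\Big(-\frac{N_*}{8K^2|T|}\Big)\le\frac12.$$

Repeat until $\lambda_{\min}(F_T^\top F_T)>1/2$. Then the columns in $T$, which include those with $u_j=0$, are independent. Set $v''=F^\top F_T(F_T^\top F_T)^{-1}z_T$, so that $v''_T=z_T$. The columns of $F$ have norm at most $K$, so for $j\notin T$,

$$|z_j-v''_j|\le3K\|z\|\le2^{-\ell}M^{-1/2}\le2^{-\ell}u_j.$$

Thus $v=v'+v''$ has the required property.

*Cost.* An index with $u_j\ge1$ contributes at most $2e^{-u_j^2}$ to $\sum_{i<\ell}W(2^i)$. There are at most $3M$ other indices, and each contributes at most

$$\min\{\ell,\ 2+\log_2u_j^{-2}\}\le C_K\big(1+\log\min\{M,u_j^{-2}\}\big).$$

Also, $|T|\le3M$ and $|T|\log M\le G$. The expected number of rows is therefore at most $2(\sum_iN_i+N_*)\le C_K(M+G)$. Markov's inequality completes the proof. ∎

The last lemma gives the leading constant. It shows that most columns obey a Gaussian exponential bound, even against a multiplier that depends on the same row.

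**Lemma 7.** *In either model, let $\xi\in\mathbb R^q$ be a square-integrable function of the block $\Phi$. Then*

$$\sum_j\Big(\mathbb E\exp\big(\langle\xi,\Phi e_j\rangle-K^2\|\xi\|^2/2\big)-1\Big)_+^2\le C\,\mathbb E\|\xi\|^2.$$

*Proof.* In the bounded model, convexity gives $e^{\xi a_j}\le\cosh(K\xi)+(a_j/K)\sinh(K\xi)$. Since $\cosh x\le e^{x^2/2}$, the expression in parentheses is at most $\mathbb E[a_jH]$, where

$$H=K^{-1}\sinh(K\xi)e^{-K^2\xi^2/2},\qquad |H|\le|\xi|.$$

The $a_j$ are orthonormal, so Bessel's inequality gives the claim.

In the Fourier model, write $\langle\xi,\Phi e_j\rangle=x\cos(\varphi_j-\psi)$ with $x=\sqrt2\|\xi\|$. In terms of modified Bessel functions,

$$e^{x\cos\phi}=I_0(x)+2\sum_{l\ge1}I_l(x)\cos l\phi.$$

Their power series give $I_0(x)\le e^{x^2/4}$ and $I_l(x)\le(x/2)^le^x/l!$. Hence

$$H_l:=I_l(x)e^{-x^2/4}\le2^{-l}xe^{2x-x^2/4}\le e^42^{-l}x.$$

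The expression in parentheses is at most $2\sum_{l\ge1}|\mathbb E[H_le^{-\mathrm il\psi}e^{\mathrm i\varphi_{lj}}]|$. The characters $e^{\mathrm i\varphi_j}$ are orthonormal, and $j\mapsto lj$ is at most $l^D$-to-one. By Bessel's inequality, the $l$th term has $\ell_2$ norm over $j$ at most $Cl^{D/2}2^{-l}(\mathbb E\|\xi\|^2)^{1/2}$. Summing over $l$ proves the claim. ∎

### 3.2. Proof of Theorem 1

Set $\alpha=\varepsilon/20$. Choose $\eta>0$ such that $S=\{j:\eta_j<\eta\}$, $s=|S|$, and $\kappa=\zeta/\eta^2$ satisfy $\kappa+s\le2k$. Note that $S$ contains the support of $b$.

**A box inside $B$.** For $j\in S$, set

$$u_j=\min\{\rho_j,\alpha\sqrt{\zeta/s}\},\qquad c_j=\operatorname{sg}(\beta_j)(|\beta_j|-\rho_j+u_j)_+.$$

For $j\notin S$, set $c_j=0$, and let $u_j$ be the largest number $\eta(1+\alpha)^i$, with integer $i\ge0$, that does not exceed $\eta_j$. Then $[c_j-u_j,c_j+u_j]\subset B_j$ for all $j$. Also, $\zeta':=\|c\|^2$ lies in $[\zeta,(1+\alpha)^2\zeta]$.

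It suffices to show that the columns with $u_j=0$ are independent and that the row space contains a vector $v$ with

$$|v_j-c_j|\le(1-\alpha/2)u_j\quad\text{for all }j. \tag{8}$$

Indeed, suppose $Ah=0$ and $f(x^\star+h)\le f(x^\star)$. Since $c+u\circ\operatorname{sg}(h)\in B$ and $\langle v,h\rangle=0$,

$$0\ge\langle c-v,h\rangle+\sum_ju_j|h_j|\ge\frac\alpha2\sum_ju_j|h_j|.$$

So $h$ is supported on $\{j:u_j=0\}$, and hence $h=0$.

**The first batch.** Let $m_1$ be the smallest multiple of $q$ above $(1+\varepsilon)K^2\delta+C_1k$. We have

$$\overline\delta\le(1+\alpha)\delta+64(1+1/\alpha),\qquad (1+\alpha)^2\le(1+\varepsilon)(1-8\alpha),\qquad k\ge1.$$

Therefore a large enough $C_1$ ensures

$$(1-8\alpha)m_1\ge(1+\alpha)K^2\overline\delta,\qquad m_1\ge\kappa+\frac{3qK^2s}{\varepsilon\alpha^2}. \tag{9}$$

Using the first $m_1/q$ blocks, set $\xi_t=\Phi_tc$ and $v'=m_1^{-1}\sum_t\Phi_t^\top\xi_t$. Then $\mathbb Ev'=c$ and $\operatorname{Var}v'_j\le qK^2\zeta'/m_1$.

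Since $\mathbb E\|\xi_t\|^2=q\zeta'$ and $\|\xi_t\|^2\le qK^2s\zeta'$, Chebyshev's inequality and (9) show that

$$E=\Big\{\sum_t\|\xi_t\|^2\le(1+\alpha)m_1\zeta'\Big\}$$

has probability at least $1-\varepsilon/3$.

For $j\notin S$, let $\lambda_j=u_j/(K^2\zeta')$ and $\Lambda_j=m_1u_j^2/(K^2\zeta')$. Call $j$ *exceptional* if, for at least one choice of sign,

$$\mathbb E\exp\big(\pm\lambda_j\langle\xi_1,\Phi_1e_j\rangle-K^2\lambda_j^2\|\xi_1\|^2/2\big)>1+\alpha qK^2\lambda_j^2\zeta'/2.$$

Consider the indices $j\notin S$ that share a value $u_j=\eta(1+\alpha)^i$, and let $\lambda$ be their common $\lambda_j$. Lemma 7, applied to $\pm\lambda\xi_1$, shows that at most $C/(\lambda^2\zeta')\le C\kappa(1+\alpha)^{-2i}$ of them are exceptional. Summing over $i$, there are at most $C\kappa$ exceptional indices. They form a deterministic set.

For every other $j\notin S$, independence of the blocks and the definition of $E$ give

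$$\mathbb E\big[1_E\exp(\Lambda_j|v'_j|/u_j)\big]\le2\exp\big((1+2\alpha)\Lambda_j/2\big). \tag{10}$$

**The residual.** Set $r_j=c_j-v'_j$ if $j\in S$ or $j$ is exceptional. Otherwise, set $r_j=-\operatorname{sg}(v'_j)(|v'_j|-(1-\alpha)u_j)_+$. Then

$$|v'_j+r_j-c_j|\le(1-\alpha)u_j\quad\text{for all }j. \tag{11}$$

By the variance bound, indices of the first kind contribute at most $C\zeta k/m_1$ to $\mathbb E\|r\|^2$. For the others, (10) and $x_+^2\le e^{\Lambda x}/\Lambda^2$ give

$$\mathbb E[1_Er_j^2]\le2\Big(\frac{u_j}{\Lambda_j}\Big)^2e^{-(1-4\alpha)\Lambda_j/2}.$$

Here $(u_j/\Lambda_j)^2\le C\zeta\kappa/m_1^2$. Moreover, by (9),

$$(1-4\alpha)\Lambda_j\ge(1-8\alpha)\frac{m_1\eta_j^2}{K^2\zeta}\ge\frac{(1+\alpha)\overline\delta\eta_j^2}\zeta.$$

Summing with (6) and using $\overline\delta\le m_1$, we obtain $\mathbb E[1_E\|r\|^2]\le C\zeta k/m_1$. Thus, with probability at least $1-2\varepsilon/3$,

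$$\|r\|^2\le C\zeta k/m_1. \tag{12}$$

**The remaining rows.** Condition on a first batch that satisfies (12). In the Fourier model, keep one row of each remaining block, chosen by a fair coin. The rows kept form a $\sqrt2$-bounded ensemble.

We apply Lemma 6 to these rows, with target $\chi r$ and tolerances $\tilde u_j=\chi\alpha u_j/2$, where $\chi^2=32m_1/(\alpha^2\zeta)$. Thus $\tilde u_j^2=8m_1u_j^2/\zeta$, and $\|\chi r\|^2\le Ck$.

For $j\notin S$, we have $\tilde u_j^2\ge m_1\eta_j^2/\zeta+m_1/\kappa$. By (6) and (9),

$$\sum_je^{-\tilde u_j^2}\le s+Cm_1e^{-m_1/\kappa}\le Ck.$$

So we can take $M=Ck\ge\max\{2,s\}$.

It remains to bound $G$. By (9), $\tilde u_j\ge1$ unless $j\in S$ and $u_j=\rho_j$. List the latter indices by increasing half-width. The $t$th has $\rho_j\ge\rho_{(t)}$ and $t\le s\le\min\{M,m_1\}$. It therefore contributes at most

$$\log_+\min\Big\{M,\frac\zeta{8m_1\rho_{(t)}^2}\Big\}\le\gamma_t+\log\frac Mt.$$

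Hence $G\le\Gamma+M$.

By Lemma 6, $C(k+\Gamma)$ further rows suffice for the following to hold with probability at least $1-\varepsilon/3$. The columns with $u_j=0$ are independent, and some $v''$ in the row space satisfies $|v''_j-r_j|\le\alpha u_j/2$ for all $j$. By (11), $v=v'+v''$ satisfies (8). ∎

### 3.3. Proof of Theorem 3

Let $\Lambda=e^{\gamma_t}$. We may assume $\Lambda>6400$, since otherwise the claim is empty. Then $t\ge\Lambda$ and $\rho_{(t)}^2\le\zeta/(t\Lambda)$.

Choose a power of two $Q\in(t/4,t/2]$. Among the $t$ narrowest coordinates, let $T$ consist of the $Q-1$ with smallest $|b_j|$. Then $\|b_T\|^2\le\zeta/2$, so $\|b_{T^c}\|^2\ge\zeta/2$. Set $\hat b=b_{T^c}/\|b_{T^c}\|$.

**A bounded basis.** We extend $\hat b$ to an orthonormal basis $\hat b,\psi_1,\psi_2,\dots$ of $\mathbb R^{T^c}$ such that

$$|\hat b_j|+\sum_l|\psi_{lj}|\le7\quad\text{for all }j. \tag{13}$$

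For coordinates with $b_j=0$, use the standard basis vectors. On the others, start from singletons and repeatedly merge the two sets $U,U'$ with the smallest norms $\|b_U\|,\|b_{U'}\|$, as in Huffman's algorithm. Each merge contributes a unit vector in $\operatorname{span}(b_U,b_{U'})$ orthogonal to $b_U+b_{U'}$. Together with $\hat b$, these vectors form an orthonormal basis.

Let $\{j\}=U_0\subset U_1\subset\cdots$ be the successive sets containing $j$. The left side of (13) is at most $\sum_i|b_j|/\|b_{U_i}\|$. The set merged with $U_{i+1}$ contains a set that was passed over when $U_i$ was merged, so $\|b_{U_{i+2}}\|^2\ge2\|b_{U_i}\|^2$. The sum is therefore at most $2/(1-2^{-1/2})<7$.

**The ensemble.** Let $H$ be a $Q\times Q$ Hadamard matrix whose columns are indexed by $\{0\}\cup T$, with column $0$ equal to $1_Q$. Draw a uniform *class* $i\in\{1,\dots,Q\}$ and independent random signs $\sigma_l$. Set

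$$a_j=H_{ij}\quad(j\in T),\qquad a_{T^c}=\hat b+\sum_l\sigma_l\psi_l.$$

The columns of $H$ indexed by $T$ are orthogonal and have mean zero, so $a$ is isotropic. It is $7$-bounded by (13), and $\langle a,\hat b\rangle=1=H_{i0}$.

**A descent direction in the kernel.** Let $\mathcal M$ be the set of classes that do not occur among the $m$ rows, and let $\mu=|\mathcal M|$. Since $m\le(Q/4)\log\Lambda$,

$$\mathbb E\mu=Q(1-1/Q)^m\ge Q\Lambda^{-1/2}\ge\sqrt\Lambda/4.$$

The events that different classes are missing are negatively correlated, so $\operatorname{Var}\mu\le\mathbb E\mu$. Hence

$$\mu\ge Q\Lambda^{-1/2}/2\ge\sqrt\Lambda/8$$

except with probability $16\Lambda^{-1/2}$. Assume this holds.

Define $z_j=\mu^{-1}\sum_{i\in\mathcal M}H_{ij}$ for $j\in T$, and set $h=-\hat b-z$, with both vectors extended by zeros. Orthogonality of the rows of $H$ gives $Ah=0$ and $\|z\|^2\le Q/\mu\le2\sqrt\Lambda$. Consequently,

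$$\sum_{j\in T}\rho_j|z_j|\le\rho_{(t)}\sqrt Q\,\|z\|\le\sqrt\zeta\,\Lambda^{-1/4}.$$

The $Q$ numbers $\sum_{j\in T}H_{ij}b_j$ have mean zero and mean square at most $\zeta/2$. Their average over $\mathcal M$ is $\langle b_T,z\rangle$. Given $\mu$, the set $\mathcal M$ is uniform among sets of that size, so this average has second moment at most $\zeta/(2\mu)$. Thus $|\langle b_T,z\rangle|\le\sqrt\zeta/4$ except with conditional probability $8/\mu\le64\Lambda^{-1/2}$.

The directional derivative of $f$ at $x^\star$ along $h$ is $\sum_j\max_{v\in B_j}vh_j$. Its terms outside $T$ sum to $-\|b_{T^c}\|$, and each term in $T$ is at most $b_jh_j+2\rho_j|h_j|$. With probability at least $1-80\Lambda^{-1/2}$, the derivative is therefore at most

$$\sqrt\zeta\Big(-\frac1{\sqrt2}+\frac14+2\Lambda^{-1/4}\Big)<0.$$

Since $Ah=0$, $x^\star$ does not solve (1). ∎

## 4. CONCLUSIONS

For fixed weights with $\zeta>0$, we extended the sample complexity bound for weighted ℓ₁-ℓ₁ minimization to Fourier and bounded isotropic measurements. Fourier and Hadamard sampling retain the Gaussian leading term up to a factor $1+\varepsilon$, at an additional cost $O(k+\Gamma)$. In the worst case over Gaussian and $7$-bounded ensembles, the order $\delta+\Gamma$ is exact for every instance whose weights take boundedly many values.

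Two questions remain open. For arbitrary weights, our bounds can differ by a factor $O(\log\log n)$. Also, the lower bound uses an ensemble built for the instance, so it does not decide which instances make the Fourier matrix itself pay $\Gamma$.

## 5. REFERENCES

[1] J. F. C. Mota, L. Weizman, N. Deligiannis, Y. C. Eldar, and M. R. D. Rodrigues, "Reference-based compressed sensing: A sample complexity approach," in *Proc. IEEE ICASSP*, 2016.

[2] J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, "Compressed sensing with prior information: Optimal strategies, geometry, and bounds," arXiv:1408.5250, 2014.

[3] L. Weizman, Y. C. Eldar, and D. Ben-Bashat, "Reference-based MRI," arXiv:1508.02775, 2015.

[4] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[5] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Information and Inference*, vol. 3, 2014.

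[6] R. Foygel and L. Mackey, "Corrupted sensing: Novel guarantees for separating structured signals," *IEEE Trans. Info. Theory*, vol. 60, 2014.

[7] E. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Info. Theory*, vol. 52, 2006.

[8] E. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Info. Theory*, vol. 57, 2011.

[9] B. Adcock, "Infinite-dimensional compressed sensing and function interpolation," *Found. Comput. Math.*, vol. 18, 2018.

[10] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557, 2026.

[11] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[12] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Info. Theory*, vol. 57, 2011.

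[13] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Info. Theory*, vol. 56, 2010.

[14] B. Delyon, "Exponential inequalities for sums of weakly dependent variables," *Electron. J. Probab.*, vol. 14, 2009.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[16] M. Girardi and W. Sweldens, "A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces," *J. Fourier Anal. Appl.*, vol. 3, 1997.
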